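\documentclass[letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\FL}{\texttt{FL}\xspace}
\newcommand{\FP}{\texttt{FedProx}\xspace}
\newcommand{\FR}{\texttt{FedRP}\xspace}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\zetav}{\boldsymbol{\zeta}}
\newcommand{\nuv}{\boldsymbol{\nu}}
\newcommand{\Tm}{\mathsf{T}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\Nc}{\mathcal{N}}
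\newcommand{\dist}{\mathsf{dist}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{How Far Can Square Summability Be Relaxed in FedProx?\\ Reordered Steps, Sharp Minima and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\FP converges on convex problems when its step sizes are square summable but not summable. We ask how far square summability can be relaxed for \FP and its reflected variant \FR. We assume convex Lipschitz user functions, a compact solution set, full participation, and vanishing, non-summable steps. We construct a single two-user problem in the plane on which every schedule that is not square summable can be reordered so that neither the iterates nor their ergodic averages converge. For problems with sharp minima in $\RR^d$, $d\ge2$, the answer is different and depends on the dimension: the iterates converge, in any order of the steps, whenever the steps lie in the Lorentz space $\ell^{2,\,2d/(d-2)}$. Conversely, every nonincreasing schedule outside this space fails on some sharp three-user problem once its steps are multiplied by suitable factors tending to $1$. In particular, the rule $\eta_t\sim1/\sqrt t$ guarantees convergence on sharp problems in the plane, but not in $\RR^3$.
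\end{abstract}

\section{Introduction}

In federated learning (\FL), a server trains a shared model by repeatedly averaging updates that users compute on their own data \cite{McMahan}. In \FP \cite{FedProx}, each update is a proximal step. With heterogeneous users and a constant step size, its fixed points need not solve the original problem \cite{Pathak}. Malekmohammadi, Shaloudegi, Hu and Yu \cite{MSHY} identified \FP with backward-backward splitting and observed that diminishing steps remove this bias. By results of Lions \cite{Lions} and Passty \cite{Passty}, the ergodic averages converge to a solution if
\begin{align}
\label{eq:passty}
\textstyle\sum_t\eta_t=\infty\qquad\text{and}\qquad\sum_t\eta_t^2<\infty;
\end{align}
see \cite[Theorem 2]{MSHY}. They also introduced the reflected variant \FR. They describe \eqref{eq:passty} as tight, and their examples show that $\sum_t\eta_t=\infty$ and $\eta_t\to0$ are necessary. These examples do not address square summability. The range they leave open contains the common choice of steps of order $1/\sqrt t$.

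Our goal is to find the best conditions that, like \eqref{eq:passty}, depend neither on the order of the steps nor on factors $1+o(1)$. We work with convex Lipschitz users, a compact solution set and full participation, and all our results hold for both \FP and \FR. We first show that \eqref{eq:passty} cannot be improved in general. There is one problem, with two users and two parameters, on which every vanishing schedule with $\sum_t\eta_t^2=\infty$ can be reordered so that the iterates and their averages sweep back and forth across a whole segment of solutions.

This problem grows quadratically near its solutions. If the growth is linear, that is, if the minima are sharp, then \eqref{eq:passty} can be improved, and we determine by how much. In dimension $d\ge2$, the space $\ell^2$ can be replaced with the strictly larger Lorentz space $\ell^{2,\,2d/(d-2)}$. Nothing larger is possible, and here the counterexample needs no reordering: it only perturbs a given nonincreasing schedule by factors tending to $1$. The exponent comes from counting how many caps can be cut, one after another, from a convex body in $\RR^{d-1}$.

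The closest positive results we know are those of Lions and Passty, and the convergence of incremental proximal iterates under \eqref{eq:passty} \cite{Bertsekas}. Penalty schemes have been analyzed under summability conditions that involve the penalty function \cite{ACP}, and last-iterate bounds such as \cite{Cai} concern objective values. On the negative side, Bolte and Pauwels \cite{BoltePauwels} built smooth convex functions on which several other methods fail to converge, and Tao \cite{Tao} gave nonconvergent examples for variable-smoothing splitting methods. Bauschke and Tung \cite{BauschkeTung} showed that averages of alternating projections can fail to converge strongly, which requires infinite dimension. We are not aware of a published converse to \eqref{eq:passty} for \FP on convex problems, or of a published step size threshold for it that depends on the dimension.

We fix the setting in \S\ref{sec:bg}. General problems are treated in \S\ref{sec:order} and sharp ones in \S\ref{sec:sharp}, and \S\ref{sec:con} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

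\section{Background}
\label{sec:bg}

We consider $m$ users with weights $\lambda_i>0$ that sum to $1$, and the objective
\begin{align}
\label{eq:FL}
\min_{\wv\in\RR^d}~f(\wv),\qquad f:=\textstyle\sum_{i=1}^m\lambda_if_i.
\end{align}
Throughout, a \emph{problem} is an instance of \eqref{eq:FL} in which every $f_i:\RR^d\to\RR$ is convex and $G$-Lipschitz for some $G$, and the solution set $S$ is nonempty and compact. We write $f^*$ for the minimum value. A problem is \emph{sharp} if it has weak sharp minima in the sense of Burke and Ferris \cite{BurkeFerris}: for some $\mu>0$,
\begin{align}
\label{eq:sharp}
f(\wv)-f^*\ge\mu\,\dist(\wv,S)\qquad\text{for all }\wv.
\end{align}

Let $\Pm^\eta_{f_i}(\wv)$ be the minimizer of $f_i+\frac1{2\eta}\|\cdot-\wv\|^2$, where the norm is Euclidean. We study the iteration
\begin{align}
\label{eq:alg}
\wv_{t+1}=\Tm_{\eta_t}\wv_t,\qquad\Tm_\eta:=(1-\alpha)\,\mathrm{id}+\alpha\textstyle\sum_i\lambda_i\Pm^\eta_{f_i},
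\end{align}
and its ergodic averages $\bar\wv_t:=\sum_{s\le t}\eta_s\wv_s/\sum_{s\le t}\eta_s$. This is the unified scheme of \cite{MSHY} with its other two relaxation parameters set to $1$. The choice $\alpha=1$ gives \FP and $\alpha=2$ gives \FR. We fix any $\alpha\in[1,2]$ for the rest of the paper, and our examples may depend on it. The map $\Tm_\eta$ is nonexpansive, and $\Tm_\eta\wv$ is jointly continuous in $\eta>0$ and $\wv$.

A \emph{schedule} is a positive sequence with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. The following facts are standard; compare \cite{Bertsekas}.

\begin{proposition}
\label{prop:basic}
For every problem, schedule and initial point, $\dist(\wv_t,S)\to0$. If also $\sum_t\eta_t^2<\infty$, then $\wv_t$ converges to a point of $S$.
\end{proposition}

Objective values therefore always converge. The question is whether the algorithm settles on one model, as it does in \cite[Theorem 2]{MSHY}. Since convergence of $\wv_t$ implies that of $\bar\wv_t$, we state positive results for $\wv_t$ and negative results for both sequences.

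\section{Square summability and the order of the steps}
\label{sec:order}

Our first result is an analogue, for step sizes, of Riemann's theorem on rearranged series.

\begin{theorem}
\label{thm:order}
There is a problem with two users in $\RR^2$ and $S=[-1,1]\times\{0\}$ that has the following property. For every initial point and every schedule with $\sum_t\eta_t^2=\infty$, the steps can be reordered so that every point of $S$ is a limit point of both $\wv_t$ and $\bar\wv_t$. The problem satisfies $f-f^*\ge\frac14\dist(\cdot,S)^2$ near $S$.
\end{theorem}

Write $\wv=(x,y)$. Because the users disagree, a step of size $\eta$ lifts the model to a height $y$ of order $\eta$. Much smaller steps then bring it down along the gradient flow of $f$. The level sets of $f$ at height $y$ are tilted by an angle of order $y$, so the round trip shifts $x$ by an amount of order $\eta^2$. The tilt oscillates with $\log y$. We can therefore select the sign of the shift by choosing the height at which the large step is taken.

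To embed the example in $\RR^d$, add the norm of the remaining coordinates to both user functions. This does not affect the first two coordinates of the iterates. With Proposition~\ref{prop:basic} we obtain:

\begin{corollary}
\label{cor:order}
Let $d\ge2$. A schedule is square summable if and only if $\bar\wv_t$ converges for every reordering of it, every problem in $\RR^d$ and every initial point. The same holds with $\wv_t$ in place of $\bar\wv_t$.
\end{corollary}

\section{Sharp minima and the role of dimension}
\label{sec:sharp}

For a schedule, define
\begin{align}
N(s):=\#\{t:\eta_t>s\},\qquad c_n:=4^{-n}N(2^{-n}),\quad n\ge0.
\end{align}
Square summability is equivalent to $\sum_nc_n<\infty$. For $d\ge2$ we consider the weaker condition
\begin{align}
\label{eq:L}
(c_n)\in\ell^{d/(d-2)},\tag{L$_d$}
\end{align}
which for $d=2$ means that $(c_n)$ is bounded. It says that $(\eta_t)$ belongs to the Lorentz space $\ell^{2,\,2d/(d-2)}$. It is unaffected by reordering the steps, or by multiplying them by factors bounded away from $0$ and $\infty$.

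\subsection{Convergence beyond square summability}

\begin{theorem}
\label{thm:upper}
Let $d\ge2$ and let the schedule satisfy \eqref{eq:L}. Then on every sharp problem in $\RR^d$, with any number of users and from any initial point, $\wv_t$ converges to a solution.
\end{theorem}

The steps need not be monotone. By Theorem~\ref{thm:order}, sharpness cannot be replaced with quadratic growth near $S$.

The usual argument allows a step of size $\eta\approx2^{-n}$ to shift the model along $S$ by about $\eta^2$. We show that it can be charged only about $\gamma_n\eta^2$, where $\gamma_n$ measures the gaps between sublevel sets of the conjugates of the user functions. After projection, these are nested convex sets in dimension at most $d-1$, which forces $\sum_n\gamma_n^{d/2}<\infty$. The total shift is governed by $\sum_nc_n\gamma_n$, and $d/(d-2)$ is the exponent dual to $d/2$. The cap estimate behind this argument is classical in the approximation of convex bodies \cite{Dudley}. Controlling a path through the size of nested convex sets goes back to Manselli and Pucci \cite{ManselliPucci}.

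\subsection{A matching counterexample}

\begin{theorem}
\label{thm:lower}
Let $d\ge2$ and let $(b_t)$ be a nonincreasing schedule that violates \eqref{eq:L}. There are a sharp problem with three users in $\RR^d$ and $S=[-1,1]\times\{\zero\}$, and a schedule with $\eta_t/b_t\to1$, such that from $\wv_1=\zero$ every point of $S$ is a limit point of both $\wv_t$ and $\bar\wv_t$.
\end{theorem}

One user function has an affine piece for each of infinitely many scales $2^{-n}$. That piece pushes the model along $S$, and we make it active by approaching $S$ from a prescribed direction. To attain the exponent, these directions must spread over a $(d-2)$-dimensional set, although we choose only one scalar per round. The other two users make this possible. They hold alternate links of a chain, as in the communication lower bounds of Arjevani and Shamir \cite{ArjevaniShamir}. Here the chain turns the iteration into a controllable linear system whose input is the step size.

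\begin{corollary}
\label{cor:sharp}
Let $d\ge2$. A nonincreasing schedule $(b_t)$ satisfies \eqref{eq:L} if and only if $\bar\wv_t$ converges for every schedule with $\eta_t/b_t\to1$, every sharp problem in $\RR^d$ and every initial point. The same holds with $\wv_t$ in place of $\bar\wv_t$.
\end{corollary}

For $b_t=t^{-1/2}\log^{-q}(t+1)$ with $q\ge0$, the sequence $c_n$ is of order $n^{-2q}$. Table~\ref{tab} lists the resulting thresholds. As $d\to\infty$, the threshold for sharp problems approaches that of square summability.

\begin{table}[h]
\centering
\caption{When $b_t=t^{-1/2}\log^{-q}(t+1)$, $q\ge0$, guarantees convergence of \FP and \FR.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Problems & Schedules & Convergence is guaranteed\\
\midrule
all, $d\ge2$ & all reorderings of $(b_t)$ & iff $q>1/2$\\
sharp, $d\ge3$ & all $\eta_t\sim b_t$ & iff $q>1/2-1/d$\\
sharp, $d=2$ & all $\eta_t\sim b_t$ & for all $q\ge0$\\
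\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:con}

For convex Lipschitz users with a compact solution set in dimension $d\ge2$, square summability is the weakest condition for convergence of \FP and \FR that ignores the order of the steps. On sharp problems, \eqref{eq:L} is the weakest condition that ignores both the order and factors $1+o(1)$. Our counterexamples reorder or perturb the given schedule, so they make no claim about a monotone schedule used exactly as given. We also leave open whether sharpness can be dropped from Corollary~\ref{cor:sharp}, where the long runs of tiny steps used in Theorem~\ref{thm:order} cannot be inserted between the large ones.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Basic estimates and proof of Proposition~\ref{prop:basic}}

Put $r_t:=\dist(\wv_t,S)$ and $\vv_{t,i}:=\Pm^{\eta_t}_{f_i}(\wv_t)$. There are subgradients $\gv_{t,i}\in\partial f_i(\vv_{t,i})$ such that
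\begin{align}
\label{eq:subgrad}
\vv_{t,i}=\wv_t-\eta_t\gv_{t,i},\qquad\wv_{t+1}=\wv_t-\alpha\eta_t\textstyle\sum_i\lambda_i\gv_{t,i}.
\end{align}
In particular, $\|\vv_{t,i}-\wv_t\|\le G\eta_t$ and $\|\wv_{t+1}-\wv_t\|\le2G\eta_t$. For $\zv\in S$,
\[
\inner{\gv_{t,i}}{\wv_t-\zv}\ge\inner{\gv_{t,i}}{\vv_{t,i}-\zv}\ge f_i(\vv_{t,i})-f_i(\zv)\ge f_i(\wv_t)-f_i(\zv)-G^2\eta_t.
\]
Expanding the square and using $\alpha\le2$ gives
\begin{align}
\label{eq:fejer}
\|\wv_{t+1}-\zv\|^2\le\|\wv_t-\zv\|^2-2\alpha\eta_t\big(f(\wv_t)-f^*-2G^2\eta_t\big).
\end{align}

Fix $\varepsilon>0$. By compactness and convexity, $\nu:=\inf\{f(\wv)-f^*:\dist(\wv,S)\ge\varepsilon/2\}$ is positive. Suppose $\eta_t\le\delta(\varepsilon):=\min\{\varepsilon/(4G),\nu/(4G^2)\}$. If $r_t\le\varepsilon/2$, then $r_{t+1}\le\varepsilon$. Otherwise \eqref{eq:fejer} gives $r_{t+1}^2\le r_t^2-\nu\eta_t$. Hence
\begin{align}
\label{eq:stable}
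r_t\le\varepsilon\ \text{ and }\ \eta_t\le\delta(\varepsilon)\quad\Longrightarrow\quad r_{t+1}\le\varepsilon.
\end{align}
Since $\sum_t\eta_t=\infty$, the case $r_t\le\varepsilon/2$ occurs infinitely often. As $\varepsilon$ is arbitrary, $r_t\to0$. The iterates thus have a limit point $\zv\in S$. If $\sum_t\eta_t^2<\infty$, then $\|\wv_t-\zv\|$ converges by \eqref{eq:fejer}, and its limit must be $0$. This proves Proposition~\ref{prop:basic}.\qed

\medskip
For a sharp problem we have $\mu\le G$, so $\Gamma:=4G^2/\mu\ge4G$. If $r_t\ge\Gamma\eta_t$, then \eqref{eq:fejer} gives $r_{t+1}^2\le r_t^2-\mu\eta_tr_t$. Therefore
\begin{align}
\label{eq:descent}
r_t\ge\Gamma\eta_t\quad\Longrightarrow\quad r_{t+1}\le r_t-\mu\eta_t/2.
\end{align}

\subsection{Proof of Theorem~\ref{thm:order}}

In this proof $\kappa>0$ is a sufficiently small absolute constant. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants that do not depend on $\kappa$.

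\paragraph{The problem.}
Let $\Psi(a):=a^2\sin(50\log a)$ and $\chi(a):=a\Psi'(a)$ for $a>0$, with both equal to $0$ at $a=0$. These functions are $O(a^2)$, their first derivatives are $O(a)$, and their second derivatives are bounded. Define
\[
\varphi(x,y):=\max_{0\le a\le1}\big\{ay+\kappa x\chi(a)-a^2/2\big\}.
\]
This function is convex, Lipschitz and nonnegative. For $|x|<2$ the expression in braces is strictly concave in $a$. Its maximizer $a=a(x,y)$ is then unique, and $\nabla\varphi=(\kappa\chi(a),a)$. We have $a=0$ if $y\le0$, and $a=y+\kappa x\chi'(a)$ if $0<y\le1/2$. Thus
\begin{align}
\label{eq:a}
|a(x,y)-(y)_+|\le C\kappa(y)_+\qquad\text{for }|x|<2,\ y\le1/2,
\end{align}
where $(y)_+:=\max\{y,0\}$. Take $\lambda_1=1/(2\alpha)$, $\lambda_2=1-\lambda_1$, and
\[
f_1(x,y):=|y|,\qquad f_2(x,y):=\frac{\varphi(x,y)-\lambda_1y+(|x|-1)_+}{\lambda_2}.
\]
Then $f=\lambda_1(|y|-y)+\varphi+(|x|-1)_+$, and $G$ can be taken to be an absolute constant. For $|x|<2$ we have $\varphi(x,0)=0$, and testing with $a=\min\{y,1\}$ gives $\varphi(x,y)\ge\min\{y,1\}^2/4$ for $y\ge0$. Hence $f^*=0$, $S=[-1,1]\times\{0\}$, and the stated quadratic growth holds.

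Consider a step $\eta\le1/(4G)$ from a point $(x,y)$ within distance $1/4$ of $S$, with $y\ge-\eta$. User 1 has subgradient $(0,\min\{y/\eta,1\})$. Let $(x',y')$ be the proximal point of user 2, and let $a=a(x',y')$. By \eqref{eq:subgrad} and \eqref{eq:a}, the next iterate satisfies
\begin{align}
\label{eq:plane}
x^+=x-\alpha\eta\big(\kappa\chi(a)+\iota\big),\qquad y^+=y+\tfrac12(\eta-y)_+-\alpha\eta a,\qquad|a-(y)_+|\le C\kappa(y)_++C\eta,
\end{align}
where $\iota$ is a subgradient of $(|\cdot|-1)_+$ at $x'$.

\paragraph{Two kinds of step.}
Fix a sign $\sigma\in\{\pm1\}$ and suppose $\sigma x'<1$, so that $\sigma\iota\le0$. For $y>0$ define
\[
\Phi(x,y):=\sigma\big(x-\kappa\Psi(y)\big)-C_1\kappa^2y^2,
\]
with an absolute constant $C_1$ to be chosen.

First let $0<\eta\le\kappa y$. Then $|a-y|\le C\kappa y$ and $y-y^+=\alpha\eta a$, so
\begin{align}
\label{eq:filler}
(1-\kappa)y\le y^+\le(1-\eta/2)y.
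\end{align}
By the mean value theorem there is $\xi\in[y^+,y]$ such that $\sigma(x-\kappa\Psi(y))$ changes by at least
\[
-\kappa\,\alpha\eta a\,|\Psi'(a)-\Psi'(\xi)|\ge-C\kappa^2y(y-y^+)\ge-C\kappa^2\big(y^2-(y^+)^2\big).
\]
We take $C_1$ to be this last constant. Then such a step does not decrease $\Phi$.

Next consider any $\eta\le\kappa$. Since $50\log(7/6)>2\pi$, there is $u\in[0.6\eta,0.7\eta]$ with $\Psi(u)=-\sigma u^2$. Put $Y(\eta):=2u-\eta\in[0.2\eta,0.4\eta]$, and suppose that $(1-\kappa)Y(\eta)\le y\le Y(\eta)$. By \eqref{eq:plane},
\[
a=O(\eta),\qquad y^+=u+O(\kappa\eta)\in[0.45\eta,\eta],\qquad\sigma(x^+-x)\ge-C\kappa^2\eta^2.
\]
Consequently
\begin{align}
\label{eq:kick}
\Phi(x^+,y^+)-\Phi(x,y)\ge\kappa(u^2-y^2)-C\kappa^2\eta^2\ge\kappa\eta^2/10.
\end{align}

\paragraph{Reaching a given solution.}
Sort the schedule in nonincreasing order. Call the terms in odd positions \emph{kicks} and the others \emph{fillers}. Each family has infinite sum and infinite sum of squares, also after finitely many terms are removed.

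Suppose finitely many steps have been used. Let $\zv=(x^\circ,0)$ with $|x^\circ|<1$, and let $0<\varepsilon<\min\{1/4,1-|x^\circ|\}$. We show that finitely many unused steps bring the iterate within $2\varepsilon$ of $\zv$. We use only steps of size at most $\min\{\kappa,\delta(\varepsilon)\}$, and we use the kicks in nonincreasing order.

Let $\eta$ be the first such kick. By Proposition~\ref{prop:basic}, finitely many fillers bring the iterate within $\min\{\varepsilon,\kappa\eta\}$ of $S$. By \eqref{eq:stable}, it stays within $\varepsilon$ of $S$ from then on. Apply the kick $\eta$. By \eqref{eq:plane}, now $y\in[0.45\eta,\eta]$. Choose $\sigma$ with $\sigma x\le\sigma x^\circ$. Repeat the following two moves, where $\eta'$ denotes the next kick, and stop as soon as an iterate has $\sigma x\ge\sigma x^\circ$.
\begin{enumerate}
\item Apply fillers of size at most $\kappa Y(\eta')$ until $y\le Y(\eta')$.
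\item Apply the kick $\eta'$.
\end{enumerate}
Move 1 starts from $y\ge0.45\eta'>Y(\eta')$. By \eqref{eq:filler}, it ends after finitely many steps, with $y\ge(1-\kappa)Y(\eta')$. Until we stop, we have $\sigma x'<\sigma x^\circ+\varepsilon<1$. So move 1 does not decrease $\Phi$, and move 2 increases it by at least $\kappa\eta'^2/10$. Since $\Phi$ is bounded near $S$ and the kicks are not square summable, we do stop. At that time $|x-x^\circ|\le2G\delta(\varepsilon)\le\varepsilon$ and $|y|\le\varepsilon$, as required.

\paragraph{The reordering.}
Once the iterate is within $2\varepsilon$ of $\zv$, apply finitely many fillers whose squares sum to at most $\varepsilon^2/(2G^2)$. By \eqref{eq:fejer}, the iterates stay within $3\varepsilon$ of $\zv$. By taking these fillers small enough, we can make their sum as large as we wish, and so bring $\bar\wv_t$ within $4\varepsilon$ of $\zv$. Then apply the first unused step of the sorted schedule.

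Repeat the whole procedure with $\varepsilon\to0$, letting $x^\circ$ visit each rational number in $(-1,1)$ infinitely often. Every step is used exactly once. Both sets of limit points are closed and contain a dense subset of $S$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We write $d_H$ for the Hausdorff distance.

\begin{lemma}
\label{lem:nested}
Let $K_1\supseteq\dots\supseteq K_n$ be nonempty compact convex subsets of a ball of radius $R$ in $\RR^k$, $k\ge1$. Then $\sum_jd_H(K_j,K_{j+1})^{(k+1)/2}$ is bounded by a constant depending only on $k$ and $R$.
\end{lemma}
\begin{proof}
By scaling, assume $R=1/2$. Let $B$ be the closed unit ball, and suppose $\Delta:=d_H(K_j,K_{j+1})\in(0,1]$. There are $\pv\in K_j$ and a unit vector $\uv$ with $\inner{\uv}{\qv-\pv}\le-\Delta$ for all $\qv\in K_{j+1}$. The cap $\{\vv\in\pv+B:\inner{\uv}{\vv-\pv}>1-\Delta\}$ lies in $(K_j+B)\setminus(K_{j+1}+B)$. It contains an open cone of height $\Delta$ and base radius $\sqrt\Delta$, so its volume is at least a constant times $\Delta^{(k+1)/2}$. These caps are disjoint and lie in a ball of radius $3/2$.
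\end{proof}

For a subspace $U$ with orthogonal complement $V$, we write $\vv=\vv^U+\vv^V$.

\begin{lemma}
\label{lem:tangent}
Let $U\ne\{\zero\}$ be a subspace of $\RR^d$, $d\ge2$, and let $\rho,R>0$. Let $h\ge0$ be convex and Lipschitz, with $h(\zv)=0$ for all $\zv\in U$ of norm at most $\rho$. There is a nonnegative sequence $(\gamma_n)_{n\ge0}\in\ell^{d/2}$ such that
\begin{align}
\label{eq:tangent}
\inner{\pv^U}{\vv^U}\ge\tfrac\rho4\|\pv^U\|-2^{-n}\gamma_n\qquad\text{whenever }\|\vv\|\le R,\ \|\vv^V\|\le2^{-n},\ \pv\in\partial h(\vv).
\end{align}
\end{lemma}
\begin{proof}
The conjugate $h^*$ has bounded domain, and it satisfies $h^*(\zero)=0$ and $h^*(\qv)\ge\rho\|\qv^U\|$. Hence the sets
\[
K_j:=\{\qv^V:h^*(\qv)\le2^{-j}\},\qquad j\in\mathbb Z,
\]
are nonempty, compact, convex, nested and uniformly bounded. Choose an integer $J$ with $2^{-J}(1+R/\rho)\le1/4$, and put $\Delta_j:=d_H(K_j,K_{j+J})$. Since $\dim V\le d-1$, applying Lemma~\ref{lem:nested} to each residue class modulo $J$ gives $\sum_j\Delta_j^{d/2}<\infty$. (If $V=\{\zero\}$, all $\Delta_j$ vanish.) Define
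\[
a_n:=\sup\{2^{n-j}:j\in\mathbb Z,\ 2^{n-j}\le8\Delta_j\},\qquad\gamma_n:=(\tfrac14+R/\rho)\,a_n,
\]
with $\sup\emptyset=0$. Summing a geometric series for each $j$ gives $\sum_na_n^{d/2}\le2\sum_j(8\Delta_j)^{d/2}<\infty$.

Now take $\vv$ and $\pv$ as in \eqref{eq:tangent}, and let $E:=h^*(\pv)=\inner{\pv}{\vv}-h(\vv)$. Recall that $E\ge\rho\|\pv^U\|$. If $E=0$, the claim is trivial. Otherwise choose $j$ with $2^{-j-1}<E\le2^{-j}$. There is $\qv$ with $h^*(\qv)\le2^{-j-J}\le2^{1-J}E$ and $\|\pv^V-\qv^V\|\le\Delta_j$. Since $h^*(\qv)\ge\inner{\qv}{\vv}-h(\vv)$,
\begin{align*}
E\le h^*(\qv)+\inner{\pv-\qv}{\vv}
&\le(1+R/\rho)\,h^*(\qv)+\inner{\pv^U}{\vv^U}+2^{-n}\Delta_j\\
&\le E/2+\inner{\pv^U}{\vv^U}+2^{-n}\Delta_j.
\end{align*}
If $2^{-n}\Delta_j\le E/4$, then $\inner{\pv^U}{\vv^U}\ge E/4$, and \eqref{eq:tangent} follows. Otherwise $2^{n-j}\le8\Delta_j$, so $E\le2^{-n}a_n$. In this case
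\[
\tfrac\rho4\|\pv^U\|-\inner{\pv^U}{\vv^U}\le(\tfrac14+R/\rho)E\le2^{-n}\gamma_n.\qedhere
\]
\end{proof}

The next lemma bounds the time spent at each scale, regardless of the order of the steps. For a sharp problem, let $n(t)$ be the integer such that
\[
\tfrac14\,2^{-n(t)}<\max\{r_t,\Gamma\eta_t\}\le\tfrac12\,2^{-n(t)}.
\]

\begin{lemma}
\label{lem:time}
On a sharp problem, for every $n$ and with $s=2^{-n}$,
\[
\sum_{t:\,n(t)=n}\eta_t\le\Big(\frac1\mu+\frac1\Gamma\Big)\,s\,\Big(1+N\big(\tfrac{s}{8\Gamma}\big)\Big).
\]
\end{lemma}
\begin{proof}
Call round $t$ large if $\eta_t>s/(8\Gamma)$, and small otherwise. There are $N(s/(8\Gamma))$ large rounds, and each of them with $n(t)=n$ contributes at most $s/(2\Gamma)$.

Let $\hat r_t$ be the projection of $r_t$ onto the interval $[3s/16,s/2]$. In a small round, $|r_{t+1}-r_t|\le2G\eta_t\le s/16$. If $r_t<s/8$, then $\hat r_{t+1}=\hat r_t$. If $r_t\ge s/8$, then \eqref{eq:descent} applies. So small rounds never increase $\hat r_t$. A small round with $n(t)=n$ has $r_t\in(s/4,s/2]$, and it decreases $\hat r_t$ by at least $\mu\eta_t/2$. A large round increases $\hat r_t$ by at most $s/2$. Hence the small rounds contribute at most $(s/\mu)(1+N(s/(8\Gamma)))$.
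\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:basic}, $r_t\to0$, and we may assume that $S$ is not a singleton. Translate so that $\zero$ lies in the relative interior of $S$. Let $U$ be the span of $S$, and choose $\rho>0$ such that $S$ contains the ball of radius $\rho$ in $U$. Since $\|\wv_t^V\|\le r_t\to0$, it suffices to show that $\wv_t^U$ converges.

Choose $\gv_i^*\in\partial f_i(\zero)$ with $\sum_i\lambda_i\gv_i^*=\zero$, and put $h_i:=f_i-f_i(\zero)-\inner{\gv_i^*}{\cdot}$. These functions are nonnegative and $\sum_i\lambda_ih_i=f-f^*$, so each vanishes on $S$. Let $R$ bound all $\|\vv_{t,i}\|$. Apply Lemma~\ref{lem:tangent} to each $h_i$, and let $(\gamma_n)\in\ell^{d/2}$ be the sum of the resulting sequences.

Put $\pv_{t,i}:=\gv_{t,i}-\gv_i^*\in\partial h_i(\vv_{t,i})$ and $\pi_t:=\sum_i\lambda_i\|\pv_{t,i}^U\|\le2G$. Then $\wv_{t+1}=\wv_t-\alpha\eta_t\sum_i\lambda_i\pv_{t,i}$. Moreover, $\|\vv_{t,i}^V\|\le r_t+G\eta_t\le2^{-n(t)}$, and $n(t)\to\infty$. For large $t$, inequality \eqref{eq:tangent} and the bound $\|\vv_{t,i}-\wv_t\|\le G\eta_t$ give
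\begin{align}
\|\wv_{t+1}^U\|^2&\le\|\wv_t^U\|^2-2\alpha\eta_t\Big[\big(\tfrac\rho4-G\eta_t\big)\pi_t-2^{-n(t)}\gamma_{n(t)}\Big]+2G\alpha^2\eta_t^2\pi_t\notag\\
&\le\|\wv_t^U\|^2-\tfrac\rho4\eta_t\pi_t+4\eta_t2^{-n(t)}\gamma_{n(t)}.\label{eq:U}
\end{align}
By Lemma~\ref{lem:time}, the sum of the last term over $t$ is at most a constant times
\[
\sum_{n\ge0}\gamma_n\,4^{-n}\Big(1+N\big(\tfrac{2^{-n}}{8\Gamma}\big)\Big).
\]
If $l\ge0$ is an integer with $2^l\ge8\Gamma$, the factor multiplying $\gamma_n$ is at most $4^{-n}+4^lc_{n+l}$. The series is therefore finite by \eqref{eq:L} and H\"older's inequality. Summing \eqref{eq:U} gives $\sum_t\eta_t\pi_t<\infty$, and hence $\sum_t\|\wv_{t+1}^U-\wv_t^U\|<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k:=d-1$. We begin with a converse to Lemma~\ref{lem:nested}, which stacks caps of prescribed heights in a prescribed order.

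\begin{lemma}
\label{lem:stack}
Let $\uv_*\in\RR^k$ be a unit vector and let $0<\varepsilon\le1$. There is $\tau(\varepsilon)>0$ with the following property. If $\gamma_1,\dots,\gamma_K>0$ and $\sum_n\gamma_n^{d/2}\le\tau(\varepsilon)$, then there are unit vectors $\uv_n$ with $\|\uv_n-\uv_*\|\le\varepsilon$, and vectors $\pv_n=\|\pv_n\|\uv_n$, such that for all $n$ and all $n'>n$,
\begin{align}
\label{eq:stack}
\tfrac\varepsilon2+\gamma_n\le\|\pv_n\|\le\varepsilon,\qquad
\inner{\pv_{n'}}{\uv_n}\le\|\pv_n\|-\gamma_n,\qquad
\|\pv_n\|\le\|\pv_{n'}\|+\sum_{n\le l<n'}\gamma_l.
\end{align}
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of unit vectors within distance $\varepsilon$ of $\uv_*$, with its uniform probability measure. For $k=1$ it is a single point. We work backwards from the constant function $H_K\equiv\varepsilon/2$ on $\Omega$. Given $H_n$, let $\uv_n$ minimize it, and set
\[
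m_n:=H_n(\uv_n),\qquad\pv_n:=(m_n+\gamma_n)\uv_n,\qquad H_{n-1}:=\max\{H_n,\inner{\pv_n}{\cdot}\}.
\]
Then $m_n\ge\varepsilon/2$, and $\inner{\pv_{n'}}{\uv_n}\le m_n$ for $n'>n$. Also $m_{n-1}\le H_{n-1}(\uv_n)=\|\pv_n\|$, so $\|\pv_{n-1}\|\le\|\pv_n\|+\gamma_{n-1}$.

It remains to show $\|\pv_n\|\le\varepsilon$. For $\uv\in\Omega$,
\[
H_{n-1}(\uv)-H_n(\uv)\le\big(\inner{\pv_n}{\uv}-m_n\big)_+\le\big(\gamma_n-\tfrac\varepsilon4\|\uv-\uv_n\|^2\big)_+.
\]
The mean of the right side is at most $C\gamma_n^{1+(k-1)/2}=C\gamma_n^{d/2}$, where $C$ depends only on $k$ and $\varepsilon$. A minimum is at most the mean, so $m_n\le\varepsilon/2+C\tau$. Since also $\gamma_n\le\tau^{2/d}$, a small enough $\tau$ suffices.
\end{proof}

\paragraph{Step 1: the three users.}
Write $\wv=(x,\yv)\in\RR\times\RR^k$, and let $\ev:=(1,0,\dots,0)\in\RR^k$. With the convention $y_0=0$, define
\[
V_2:=\{\yv:y_l=y_{l-1}\text{ for odd }l\in[1,k]\},\qquad V_3:=\{\yv:y_l=y_{l-1}\text{ for even }l\in[1,k]\}.
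\]
Let $\Pi_2,\Pi_3$ be the orthogonal projections onto these subspaces, and put
\[
Q:=2I-\Pi_2-\Pi_3,\qquad\theta:=\alpha/3,\qquad A:=I-\theta Q.
\]
Since $V_2\cap V_3=\{\zero\}$, the eigenvalues of the symmetric matrix $Q$ lie in $(0,2]$. Hence $a:=\|A\|<1$. The matrix $A$ is tridiagonal, with entries $\theta/2$ next to the diagonal. Therefore
\[
W:=\theta\,[A^{k-1}\ev,\dots,A\ev,\ev]
\]
is invertible. Put $\yv_*:=Q^{-1}\ev$, $R:=\|\yv_*+\ev\|$ and $\uv_*:=(\yv_*+\ev)/R$. We have $R\ge1$ because $\inner{\yv_*}{\ev}>0$.

Choose $M\ge2(\|\yv_*\|+1)$ such that $M(\dist(\yv,V_2)+\dist(\yv,V_3))\ge2\|\yv\|$ for all $\yv$. The users have weights $1/3$ and functions
\[
f_1:=-y_1+\varphi(x,\yv),\qquad f_2:=M\dist(\yv,V_2)+(|x|-1)_+,\qquad f_3:=M\dist(\yv,V_3).
\]
Here $\varphi$, to be fixed in Step 3, is the supremum of $0$ and of affine pieces
\begin{align}
\label{eq:pieces}
L_n(x,\yv):=\inner{\pv_n}{\yv}-\omega_n(3\pm x),\qquad\|\pv_n\|\le1,\quad0<\omega_n\le1.
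\end{align}
For every such $\varphi$, we may take $G=M+3$. Moreover, $3f\ge\|\yv\|+(|x|-1)_+$, and $f=0$ on $S=[-1,1]\times\{\zero\}$. So the problem is sharp with $\mu=1/3$.

All steps considered below satisfy $b_t/4\le\eta_t\le2b_t$. By \eqref{eq:descent} and induction, every such choice of steps and every such $\varphi$ give $r_t\le\bar r_t$, where
\begin{align}
\label{eq:rbar}
\bar r_1:=0,\qquad\bar r_{t+1}:=\max\{\bar r_t-\mu b_t/8,\ 2(\Gamma+2G)b_t\}.
\end{align}
Since $b_t\to0$ and $\sum_tb_t=\infty$, we have $\bar r_t\to0$.

We also fix the constants
\[
D_0:=\frac2{1-a},\qquad\Lambda:=\|W^{-1}\|(R+1+D_0+2k),\qquad k':=\lceil R+1\rceil,
\]
and put $\varepsilon_j:=2^{-j}\varepsilon_0$, where $\varepsilon_0\in(0,1]$ satisfies $(D_0+k\Lambda+2k)\varepsilon_0\le1/2$.

\paragraph{Step 2: scales and epochs.}
From now on $N$ is the counting function of $(b_t)$. For $n\ge0$, let $I_n:=\{t:2^{-n-1}<b_t\le2^{-n}\}$, which is an interval of rounds, and let $\tilde c_n:=4^{-n}|I_n|$. We have $c_n=4^{-n}N(1)+\sum_{0\le l<n}4^{l-n}\tilde c_l$, so $(\tilde c_n)\notin\ell^{d/(d-2)}$. By the converse of H\"older's inequality, there is a nonnegative $(\hat\gamma_n)\in\ell^{d/2}$ with $\sum_n\tilde c_n\hat\gamma_n=\infty$. Let $\gamma_n$ be a small fixed multiple of $\sum_{l\ge0}2^{-l/2}\hat\gamma_{n+l}$. Then
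\[
0<\gamma_n\le1,\qquad\gamma_{n+1}\le\sqrt2\,\gamma_n,\qquad\textstyle\sum_n\gamma_n^{d/2}<\infty,\qquad\sum_n\tilde c_n\gamma_n=\infty.
\]
Set $\omega_n:=2^{-n}\gamma_n/10$, which decreases to $0$. Choose an integer $J$ with $2^{J/2}\ge40R$, and a residue class $\Nc$ modulo $J$ with $\sum_{n\in\Nc}\tilde c_n\gamma_n=\infty$.

Epoch $j\ge1$ will use a finite set of scales $\Nc_j=\Nc\cap[n_j,n_j']$. For $n\in\Nc_j$ we lay out the rounds of $I_n$ as follows. Split $I_n$ into at most $j$ intervals, called \emph{runs}, on each of which $b_t$ varies by a factor of at most $1+1/j$. The \emph{base step} $s$ of a run is its smallest $b_t$. A run begins with $\lceil(1+\|\yv_*\|)/(\varepsilon_js)\rceil$ base steps, or consists only of base steps if it is shorter than that. It continues with as many \emph{cycles} as fit, and any remaining rounds are base steps. A cycle consists of $k$ \emph{control steps}, whose sizes are chosen in Step 4, followed by $k'$ base steps.

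The interval $I_n$ contains at least $(|I_n|-C_j2^n)/(k+k')$ cycles, where $C_j$ does not depend on $n$. Assign to each of them the \emph{gain} $\theta s\omega_n\ge4^{-n}\gamma_n/60$. The total gain in $I_n$ is then at least
\begin{align}
\label{eq:gain}
\frac{(\tilde c_n-C_j2^{-n})\,\gamma_n}{60(k+k')}.
\end{align}
For each fixed $j$, the sum of \eqref{eq:gain} over $n\in\Nc$ diverges.

We now choose the epochs inductively, together with their last rounds $T_j$, starting from $T_0=0$. Take $n_j$ larger than all earlier scales and so large that, with $t_j:=N(2^{-n_j})+1$:
\begin{enumerate}
\item[(a)] $\sum_{n\ge n_j}\gamma_n^{d/2}\le\tau(\varepsilon_j)$;
\item[(b)] $t_j>T_{j-1}$, and $\bar r_t+2Gb_t<\rho_j$ for all $t\ge t_j$, where $\rho_j$ is the minimum of $1$ and all $\omega_n$ from earlier epochs;
\item[(c)] $\omega_{n_j}\sum_{t\le T_{j-1}}2b_t\le2^{-j}$.
\end{enumerate}
Next take $n_j'$ so large that the total gain over $\Nc_j$ is at least $4$. All cycles of the epoch lie between rounds $t_j$ and $t_j':=N(2^{-n_j'-1})$. Finally take $T_j>t_j'$ with
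\begin{align}
\label{eq:hold}
\textstyle\sum_{t\le t_j'}b_t\le2^{-j}\sum_{t\le T_j}b_t.
\end{align}
None of these choices refers to the trajectory.

\paragraph{Step 3: the affine pieces.}
By (a), we can apply Lemma~\ref{lem:stack} with $\varepsilon_j$ to the list $(\gamma_n)_{n\in\Nc_j}$. This gives $\uv_n$ and $\pv_n$. With $\sigma_j:=(-1)^j$, put
\[
L_n(x,\yv):=\inner{\pv_n}{\yv}-\omega_n(3+\sigma_jx),\qquad n\in\Nc_j.
\]
Let $\varphi$ be the supremum of $0$ and all these pieces. The problem is now fixed.

On the open set $O_j:=\{\wv:\dist(\wv,S)<\rho_j\}$ we have $1\le3\pm x\le5$, and all pieces from epochs before $j$ are negative. Every subgradient $(p^x,\pv)$ of $\varphi$ on $O_j$ thus lies in the closed convex hull of $\zero$ and the gradients of the remaining pieces. In particular,
\begin{align}
\label{eq:psmall}
\|\pv\|\le\varepsilon_j,\qquad-\sigma_jp^x\ge-\omega_{n_{j+1}}.
\end{align}
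By (b), in each round $t\ge t_j$ all points within $G\eta_t$ of $\wv_t$ lie in $O_j$. This includes the proximal point of user 1.

We claim that for $n\in\Nc_j$ and $s\in(2^{-n-1},2^{-n}]$,
\begin{align}
\label{eq:active}
\varphi=L_n\quad\text{at every point of $O_j$ of the form }(x,sR\uv_n).
\end{align}
At such a point, $L_n\ge sR\|\pv_n\|-5\omega_n\ge sR(\|\pv_n\|-\gamma_n)\ge0$. For a piece with $n'>n$ we have $\inner{\pv_{n'}}{\uv_n}\le\|\pv_n\|-\gamma_n$. Within the epoch this is \eqref{eq:stack}, and for later epochs it follows from $\|\pv_{n'}\|\le\varepsilon_j/2$. So $L_{n'}\le L_n$. For $n'<n$ in $\Nc_j$, we use the last inequality of \eqref{eq:stack}, the bound $\gamma_{l+1}\le\sqrt2\gamma_l$, and $n-n'\ge J$:
\[
L_{n'}-L_n\le R\,2^{-n}\sum_{l=n'}^n\gamma_l-\omega_{n'}\le2^{-n'}\gamma_{n'}\Big(4R\,2^{-(n-n')/2}-\frac1{10}\Big)\le0.
\]
This proves \eqref{eq:active}.

\paragraph{Step 4: steering with the step size.}
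Outside the runs we set $\eta_t=b_t$. It remains to choose the control steps, which we do in chronological order.

Let $\Tm^0_\eta$ be the update of $\yv$ when $\varphi$ is replaced with $0$. It is nonexpansive. If $\|\yv\|\le M\eta$, users 2 and 3 return $\Pi_2\yv$ and $\Pi_3\yv$, so $\Tm^0_\eta\yv=A\yv+\theta\eta\ev$. For every $\yv$, the true update is
\[
\yv^+=\Tm^0_\eta\yv-\theta\eta\pv,
\]
where $(p^x,\pv)$ is a subgradient of $\varphi$ at the proximal point of user 1.

Consider a run at scale $n\in\Nc_j$ with base step $s$. Write $\varepsilon:=\varepsilon_j$ and $\zetav:=\yv/s-\yv_*$. In the variable $\zetav$, the map $\Tm^0_s$ is nonexpansive, and it equals $\zetav\mapsto A\zetav$ on the unit ball. Comparing $\zetav$ with its projection onto that ball, and using \eqref{eq:psmall}, we see that a base step gives
\[
\|\zetav^+\|\le\|\zetav\|-(1-a)\min\{\|\zetav\|,1\}+\varepsilon.
\]
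Call the state \emph{settled} if $\|\zetav\|\le D_0\varepsilon$. A base step keeps a settled state settled, and otherwise reduces $\|\zetav\|$ by at least $\varepsilon$. At the start of the run $\|\zetav\|\le(1+\|\yv_*\|)/s$, so the first cycle starts from a settled state.

From a settled state, consider control steps $s(1+\nu_1),\dots,s(1+\nu_k)$ with $\|\nuv\|\le\Lambda\varepsilon\le1/2$. They lie in $[b_t/4,2b_t]$, so \eqref{eq:psmall} applies to every such choice. As long as $\|\zetav\|\le1$, we have $\|\yv\|\le M\eta$, and the $l$-th control step gives
\[
\zetav^+=A\zetav+\theta\nu_l\ev-\theta(1+\nu_l)\pv.
\]
By induction, $\|\zetav\|\le(D_0+k\Lambda+2k)\varepsilon\le1$ throughout. After the $k$ control steps, $\zetav=W\nuv+E(\nuv)$, where $\|E(\nuv)\|\le(D_0+2k)\varepsilon$. The function $E$ is continuous, since the iterates depend continuously on the steps. Our target is
\[
\zetav^\circ:=R(\uv_n-\uv_*)+\pv_n,\qquad\|\zetav^\circ\|\le(R+1)\varepsilon.
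\]
By the choice of $\Lambda$, the map $\nuv\mapsto W^{-1}(\zetav^\circ-E(\nuv))$ sends the ball of radius $\Lambda\varepsilon$ into itself. By Brouwer's theorem it has a fixed point, which we take as our control. After the control steps, $\zetav=\zetav^\circ$, that is,
\[
\yv=s(R\uv_n-\ev+\pv_n).
\]

Consider the next step, which has size $s$. The affine function $-y_1+L_n$ has gradient $\gv:=(-\sigma_j\omega_n,\ \pv_n-\ev)$, and $\|\gv\|\le G$. The point $(x,\yv)-s\gv=(x+s\sigma_j\omega_n,\ sR\uv_n)$ therefore lies in $O_j$. By \eqref{eq:active}, $\gv$ is a subgradient of $f_1$ there. So this point is the proximal point of user 1, and in this round
\begin{align}
\label{eq:push}
-\theta\eta_t\sigma_jp^x=\theta s\omega_n,
\end{align}
which is the gain of the cycle. Since $k'\ge R+1$, the $k'$ base steps of the cycle return the state to a settled one, and the next cycle can proceed in the same way.

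This defines the schedule. In the runs of epoch $j$, the ratio $\eta_t/b_t$ lies between $(1-\Lambda\varepsilon_j)/(1+1/j)$ and $1+\Lambda\varepsilon_j$. Hence $\eta_t/b_t\to1$.

\paragraph{Step 5: oscillation.}
The first coordinate is updated as $x_{t+1}=\tilde x_t-\theta\eta_tp_t^x$. Here $\tilde x_t$ accounts for user 2, and it lies between $x_t$ and the projection of $x_t$ onto $[-1,1]$. For $t_j\le t\le T_j$, the quantity $\xi_t:=\min\{\sigma_jx_t,1\}$ therefore satisfies
\[
\xi_{t+1}\ge\min\{\xi_t+\delta_t,\,1\},\qquad\delta_t:=-\theta\eta_t\sigma_jp_t^x.
\]
By \eqref{eq:psmall} and condition (c) for epoch $j+1$, the negative $\delta_t$ in this range have total magnitude at most $2^{-j-1}$. By \eqref{eq:push}, the positive $\delta_t$ with $t\le t_j'$ sum to at least $4$. Since $\xi_{t_j}\ge-2$, we must have $\xi_t=1$ for some $t\in[t_j,t_j'+1]$. It follows that
\[
\sigma_jx_t\ge1-2^{-j-1}\qquad\text{for }t_j'<t\le T_j.
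\]
By \eqref{eq:hold}, the rounds up to $t_j'$ carry a fraction at most $8\cdot2^{-j}$ of the weight in $\bar\wv_{T_j}$. The iterates are bounded and approach $S$, and by convexity so do their averages. Hence both endpoints of $S$ are limit points of $\wv_t$ and of $\bar\wv_t$. The increments of both sequences tend to zero, so every point between the endpoints is a limit point as well.\qed

\end{document}
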